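# The Exact Dwell Time for Performance-Weighted Fusion in Heterogeneous Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Switched Online Learning Algorithm (SOLA) of Gadginmath, Tripathi and Pasqualetti passes one parameter among agents and weights each update by its performance relative to the previous one. We ask how slowly the agents must be switched for this feedback to preserve contraction. For linear regression with small learning rates we determine the exact threshold, which is independent of the data, the condition number and the dimension. For the inverse-loss metric and equal rates it is $(5+3\sqrt3)/4\approx2.549$ steps. Above the threshold, SOLA contracts with any number of agents. Below it, SOLA can follow an arbitrary continuous vector field, even though every agent runs gradient descent on a strongly convex quadratic. In particular, three steps per agent suffice, while two steps fail for every smooth decreasing function of the loss. We also find the exact threshold for general smooth strongly convex losses, where it grows linearly with the condition number.

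## 1. Introduction

Agents with different data and resources can train a common model by taking turns. Each agent receives the parameter, improves it with its own algorithm, and passes it on. Since the updates differ in quality, it is natural to accept more of an update when it performs well. Gadginmath et al. [1] built SOLA on this principle and observed that their *fusing variable* removes the chattering caused by naive switching.

The fusing variable is computed from the current parameter, so it also closes a feedback loop. This loop can destroy contraction even when all local algorithms contract in the same norm. In this paper we determine how much dwell time the loop requires.

### 1.1 Problem Statement

At step $k\ge0$, a selecting signal chooses an agent $\sigma(k)$, whose current data define a loss $F_k:\mathbb R^n\to(0,\infty)$. Our main case is online linear regression,
$$F_k(x)=\tfrac12\|B_kx-b_k\|^2. \tag{1}$$
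Positivity means that the data are not fitted exactly. It can always be enforced by adding a constant to the loss.

We call SOLA *contracting* if there are $A,\nu>0$ such that any two trajectories with the same data and signal satisfy
$$\|x(k)-x'(k)\|\le Ae^{-\nu k}\|x(0)-x'(0)\|.$$
Strict contraction in any uniformly bounded, uniformly positive metric [2] implies this property. Our question is the following.

*How many steps must each agent hold the parameter so that SOLA is contracting for all data, and what can happen if the agents hold it for fewer?*

### 1.2 Related Work

The closest work is [1], which proposes an average dwell time determined by the local algorithms alone. Its proof treats unweighted switching and then appeals to the contractivity of convex combinations. That step needs weights that do not depend on the state (Remark 1).

Average dwell time is due to Hespanha and Morse [3], and its mode-dependent version to Zhao et al. [4]. Contraction of switched systems is studied in [5, 6, 7]. These criteria balance the rates of the modes against jumps between norms or seminorms, so their dwell times depend on the system. For SOLA, the classical multiplication of worst-case growth factors gives a dwell time proportional to the condition number (Theorem 3).

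Inverse-loss weights also appear in federated learning, where [8] bounds stationarity under assumptions on the spread of the weights. Boudou et al. [9] show that only positively affine rules for aggregating gradients preserve monotonicity for all convex losses. Their rules do not use loss values or switching. Cycles are known for federated averaging [10] and for differentiable games [11], in both cases with nonconvex losses. To our knowledge, no earlier work gives a data-independent dwell time, or a sharp one, for loss-weighted updates.

Our proofs borrow several classical ideas. The upper bound uses a storage function [12] and the window argument of persistent excitation [13]. The lower bound enlarges a cone of vector fields by taking limits, as in [14], exploits affine invariance, as in [15], and ends with the density theorem of [16].

### 1.3 Contributions

We give a closed-form threshold $\tau^*$ that depends only on the decay of the performance metric and the ratio of the agents' learning rates. For power-law metrics, we prove contraction above $\tau^*$, allowing different local algorithms and changing data (Theorem 1). For every metric, we prove that arbitrary dynamics occur below $\tau^*$ (Theorem 2). It follows that power laws are optimal and that three is the smallest safe run length (Corollary 1). Finally, we compute the exact threshold for smooth strongly convex losses (Theorem 3).

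## 2. SOLA and Its Fusing Variable

A *performance metric* is a $C^1$ function $P:(0,\infty)\to(0,\infty)$ of the loss, with $P'<0$. Let $\mathcal A_k$ denote the local algorithm of agent $\sigma(k)$ applied to its current data.

> **Algorithm 1: SOLA [1]**
>
> **Initialize:** $x(0)$, $\sigma(0)$, $F_0$. **For** $k=1,2,\dots$:
>
> 1. Agent $\sigma(k)$ computes $x(k^+)=\mathcal A_k(x(k-1))$.
> 2. It forms the fusing variable $\displaystyle\alpha(k)=\frac{P(F_k(x(k^+)))}{P(F_k(x(k^+)))+P(F_{k-1}(x(k-1)))}$.
> 3. It sets $x(k)=\alpha(k)\,x(k^+)+(1-\alpha(k))\,x(k-1)$.

The *decay exponent* of $P$ is
$$q=\limsup_{r\to\infty}\frac{-\ln P(r^2/2)}{\ln r}\in[0,\infty].$$
The power law $P=F^{-q/2}$ has exponent $q$. The inverse error norm ($q=1$) and the inverse loss ($q=2$) both appear in [1].

**Remark 1 (Fusing can destroy contraction).** Let two agents with losses $\frac12((x\pm1)^2+s)$, $0<s<1$, alternate single gradient steps of size $\eta$. Both local maps have derivative $1-\eta$, so they contract in the same metric and the condition of [1] does not restrict switching. With $P=1/F$, however, two steps of SOLA give
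$$x\mapsto x-\eta\,\frac{x(x^2+s-1)}{x^2+s+1}+o(\eta).$$
For small $\eta$, this map has disjoint invariant intervals around $\pm\sqrt{1-s}$. Hence SOLA is not contracting.

## 3. Design of Selecting Signal

A *run* of an agent in a time interval is a maximal block of consecutive steps of that interval at which the agent is selected.

**Definition 1 (Dwell time).** A signal has *dwell time $\tau$ with horizon $T$* if $\{1,2,\dots\}$ can be partitioned into intervals, called windows, of length at most $T$ with the following property. In every window, each agent's number of steps is at least $\tau$ times its number of runs.

If every run has at least $m$ steps, the signal has dwell time $m$ with horizon $2m-1$: cut the runs into pieces of length between $m$ and $2m-1$. For periodic signals, periods can serve as windows, which allows fractional $\tau$.

We make the following assumptions, with parameters $\epsilon>0$, $\rho\ge1$ and $\lambda>0$. Agent $i$ has learning rate $\eta_i>0$, and we write $\eta(k)=\eta_{\sigma(k)}$. The set of agents may be infinite.

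- **(A1)** The losses are positive and of the form (1). If $k<m$ are consecutive selections of the same agent, then $e^{-\epsilon}F_k\le F_m\le e^{\epsilon}F_k$ pointwise.
- **(A2)** The rates satisfy $\eta_i\le\rho\eta_j$ for all $i,j$, and $\eta(k)\|B_k\|^2\le\epsilon$ for $k\ge0$. The local algorithms have the form
$$\mathcal A_k(x)=x-\eta(k)B_k^\top\Theta_k(B_kx-b_k),\qquad\|\Theta_k-I\|\le\epsilon,$$
where $\Theta_k$ does not depend on $x$.
- **(A3)** Every window $W$ satisfies $\sum_{k\in W}\eta(k)B_k^\top B_k\succeq\lambda|W|I$.

An agent whose data change by more than (A1) allows is treated as a new agent.

**Remark 2 (Local algorithms).** Gradient descent has $\Theta=I$, and a proximal step has $\Theta=(I+\eta BB^\top)^{-1}$. Taking $E$ gradient steps of size $\eta/E$ gives $\Theta=\frac1E\sum_{j=0}^{E-1}(I-\frac\eta EBB^\top)^j$. A round of FedAvg among sub-units gives a block-diagonal matrix with blocks of this type. One pass of SGD in any prescribed order gives $\Theta=(I+\eta\Lambda)^{-1}$, where $\Lambda$ is the strictly lower triangular part of $BB^\top$ in that order. In each case $\Theta\to I$ as $\eta\to0$.

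For $1\le q<\infty$, with the convention $0^0=1$, define
$$D_q=\frac{(q-1)^2}{4q},\qquad C_q=\frac q4\Big(1+\frac1q\Big)^{1+1/q}\Big(1-\frac1q\Big)^{1-1/q},$$
$$\tau^*(q,\rho)=1+2D_q+\Big(\sqrt\rho+\frac1{\sqrt\rho}\Big)C_q. \tag{2}$$
Set $\tau^*(q,\rho)=\infty$ if $q<1$ or $q=\infty$.

**Theorem 1 (SOLA contracts above the threshold).** *Let $P=F^{-q/2}$ with $q\ge1$. There is $c=c(q,\rho)>0$ with the following property. Suppose that the signal has dwell time $\tau>\tau^*(q,\rho)$ with horizon $T$, and put $\theta=1-\tau^*/\tau$. If (A1)–(A3) hold with $\epsilon T\le c\theta$, then any two trajectories satisfy*
$$\|x(k)-x'(k)\|\le2e^{-\theta\lambda k/4}\|x(0)-x'(0)\|.$$

**Theorem 2 (SOLA follows any vector field below the threshold).** *Let $P$ be any performance metric, let $q$ be its decay exponent, and let $1\le\tau<\tau^*(q,\rho)$. Let $f:\mathbb R^n\to\mathbb R^n$ be continuous, $X\subset\mathbb R^n$ compact, and $\delta>0$. Then there exist*

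- *finitely many agents with fixed, positive, strongly convex losses of the form (1),*
- *numbers $\gamma_i\in[1,\rho]$ and $c_0>0$, and*
- *a periodic signal with dwell time $\tau$,*

*such that the following holds for all small $h>0$. If agent $i$ runs gradient descent with rate $c_0\gamma_ih$, the map $\Phi_h$ of SOLA over one period satisfies*
$$\|\Phi_h(x)-x-hf(x)\|\le\delta h\qquad\text{for all }x\in X.$$
*If $\tau$ is an integer, every run has exactly $\tau$ steps.*

The proofs are in Appendices A and B. The instances of Theorem 2 satisfy (A1)–(A3) with $\epsilon T\to0$ as $h\to0$. For power laws, the dwell time is therefore the only hypothesis of Theorem 1 that they violate.

**Remark 3 (Forms of failure).** Take $\delta$ small. For $f(x)=x-x^3$, both intervals $\pm[\frac12,2]$ are invariant under $\Phi_h$, so SOLA is not contracting. For $f(x)=(1-\|x\|^2)x+(-x_2,x_1)$, the annulus $\frac12\le\|x\|\le2$ is invariant, and each period advances the polar angle by at least $h/2$. The iterates then circle forever, even if $h$ decreases to zero from period to period with a divergent sum.

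**Corollary 1 (Three steps are necessary and sufficient).** *Let the agents run gradient descent with a common rate $\eta$ on positive losses (1) with $\ell I\preceq B_k^\top B_k\preceq LI$. The data are fixed within each run and arbitrary otherwise. There is an absolute constant $c>0$ such that, if $P=1/F$, $\eta\le c/L$, and every run has at least three steps, then*
$$\|x(k)-x'(k)\|\le2e^{-\eta\ell k/27}\|x(0)-x'(0)\|.$$
*For every performance metric, there is such an instance with runs of two steps on which SOLA is not contracting for any sufficiently small $\eta$.*

*Proof.* Treat each run as a new agent and apply Theorem 1 with $\tau=3$, $T=5$ and $\lambda=\eta\ell$. Here $\tau^*(2,1)=(5+3\sqrt3)/4$, so $\theta/4>1/27$.

For the converse, let $1\le q<\infty$ and $u=1/q$. Since $(1+u)\ln(1+u)+(1-u)\ln(1-u)\ge u^2$,
$$\tau^*(q,1)\ge1+\frac{e^{u^2}}{2u}\ge1+\sqrt{e/2}>2.$$
For all other $q$, the threshold is infinite. Apply Theorem 2 and Remark 3. ∎

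Independence from the condition number does not extend to general convex losses. For $\kappa\ge1$, define
$$\tau_c(q,\kappa)=1+2\sup_{t>0}\big[\kappa q\,a(1-a)(1+t)-a\big],\qquad a=\frac1{1+t^q}. \tag{3}$$
For $q\ge1$, this number lies between $q\kappa$ and $1+(q/2+2C_q)\kappa$.

**Theorem 3 (Threshold for general strongly convex losses).** *Let $P=F^{-q/2}$ with $q\ge1$. Consider agents with fixed positive $C^2$ losses satisfying $\ell I\preceq\nabla^2F\preceq LI$, running gradient descent with a common rate $\eta$. Put $\tau_c=\tau_c(q,L/\ell)$.*

*(a) Let $\tau>\tau_c$. For all $\eta$ below a positive bound depending only on $q,\ell,L,\tau$, SOLA is contracting under every signal that has, for some $N_0$ and all $k$, at most $N_0+k/\tau$ switches up to step $k$.*

*(b) Let $1\le\tau<\tau_c$. There are a scalar instance and a periodic signal with dwell time $\tau$ for which SOLA is not contracting for any sufficiently small $\eta$.*

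The proof is in Appendix C.

**Remark 4 (Why the data drop out in linear regression).** A switch from agent $i$ to agent $j$ can enlarge a perturbation only through the directions measured by the data of $i$ and $j$. The same two agents damp those directions while they hold the parameter. The proof of Theorem 1 charges each switch to these agents, so the sizes of their Hessians cancel.

## 4. Examples

### 4.1 Choice of performance metric

The table evaluates (2).

| Metric | $q$ | $\rho=1$ | $\rho=4$ | $\rho=100$ |
|---|---|---|---|---|
| $F^{-1/4}$ | $1/2$ | $\infty$ | $\infty$ | $\infty$ |
| $F^{-1/2}$ | 1 | 3 | 3.5 | 11.1 |
| $F^{-1}$ | 2 | 2.549 | 2.874 | 7.810 |
| $F^{-2}$ | 4 | 4.255 | 4.788 | 12.884 |
| $e^{-F}$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

By Theorem 2, no metric has a smaller threshold than the best power law. For equal rates, the minimum of (2) is about $2.29$, near $q=1.4$. With the inverse loss, runs of 3, 5 and 10 steps tolerate rate ratios of 5, 31 and 179, respectively.

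### 4.2 Failure with two steps per agent

Take $P=1/F$ and equal rates. Visit cyclically the losses
$$\tfrac12,\qquad\tfrac12(2+x)^2,\qquad\tfrac12(4-x)^2,\qquad\tfrac12(8+x)^2,$$
followed by their four reflections under $x\mapsto-x$. The averaged field $G$ of Appendix B is odd, and (11) gives $G'(0)=3(\tau-1)-82/25$. At $\tau=2$ this equals $-7/25$. Adding a small multiple of $1+x^2$ makes all losses positive and strongly convex and preserves the sign. By Lemma 2, SOLA is not contracting.

Before this perturbation, the two constant-loss agents can be given arbitrarily long runs without changing $G$. Thus no bound on the overall switching frequency works for all data, which is why Definition 1 counts runs separately for each agent.

## 5. Conclusions and Future Work

We determined the dwell time that SOLA's fusing variable requires. In linear regression, the constant (2) separates contraction for all data from arbitrary dynamics. For general strongly convex losses, the threshold is (3). Our results concern contraction and do not give regret bounds.

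We have not optimized the step-size constant $c$, and we leave the case of equality at the thresholds open. The number of agents in our lower bounds grows as the threshold is approached. Future directions include the exact threshold for a fixed number of agents and for learning rates close to $1/L$.

## Appendix A. Proof of Theorem 1

Implied constants depend only on $q$ and $\rho$, and $\epsilon T$ is small. For $a=1/(1+t^q)$, maximizing over $a$ gives
$$qa(1-a)-a\le D_q,\qquad qa(1-a)t=qa^{1-1/q}(1-a)^{1+1/q}\le C_q. \tag{4}$$
Both maxima occur at the same point, $a=(q-1)/(2q)$. For $q=1$ they are approached as $a\to0$.

Each step of SOLA is a smooth map because the losses are positive. Let $v_k$ be the derivative of $x(k)$ with respect to $x(0)$ in a direction $v_0$. By integration along a segment of initial points, it suffices to prove $\|v_k\|\le2e^{-\theta\lambda k/4}\|v_0\|$. Put
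$$y_k=\sqrt{\eta(k)}\,\|B_kv_k\|\le\sqrt\epsilon\,\|v_k\|.$$
Let $\chi_k=1$ if $\sigma(k)\ne\sigma(k-1)$, and $\chi_k=0$ otherwise.

**Lemma 1 (One step).** *We have $\|v_k-v_{k-1}\|=O(\sqrt\epsilon)(y_k+y_{k-1})$. Moreover, for some $K=K(q,\rho)$,*
$$\|v_{k-1}\|^2-\|v_k\|^2\ge(1-\chi_k)y_k^2-2\chi_k\Big[D_qy_k^2+C_q\sqrt{\tfrac{\eta(k)}{\eta(k-1)}}\,y_ky_{k-1}\Big]-K\epsilon(y_k^2+y_{k-1}^2).$$

*Proof.* Write $x=x(k-1)$, $\eta=\eta(k)$, and
$$e=B_kx-b_k,\quad\tilde e=B_{k-1}x-b_{k-1},\quad u=B_kv_{k-1},\quad\tilde u=B_{k-1}v_{k-1}.$$
The residual after the local update is $Re$, where $R=I-\eta B_kB_k^\top\Theta_k=I+O(\epsilon)$. Hence the fusing variable is $a=1/(1+t^q)$ with $t=\|Re\|/\|\tilde e\|$.

Differentiating $x(k)=x-\eta aB_k^\top\Theta_ke$ gives $v_k=v_{k-1}-\eta B_k^\top z$, where
$$z=\Theta_k\Big[au-qa(1-a)\Big(\frac{\langle Re,Ru\rangle}{\|Re\|^2}-\frac{\langle\tilde e,\tilde u\rangle}{\|\tilde e\|^2}\Big)e\Big].$$
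Let $p=e/\|e\|$ and $\tilde p=\tilde e/\|\tilde e\|$. Since $a(1-a)t$ is bounded by (4), uniformly in $t$ we have
$$z=au-qa(1-a)\langle p,u\rangle p+qa(1-a)t\,\langle\tilde p,\tilde u\rangle p+O(\epsilon)(\|u\|+\|\tilde u\|). \tag{5}$$
Therefore $\|z\|=O(\|u\|+\|\tilde u\|)$, and (4) gives
$$\langle u,z\rangle\ge-D_q\|u\|^2-C_q\|u\|\|\tilde u\|-O(\epsilon)(\|u\|^2+\|\tilde u\|^2). \tag{6}$$

Suppose now that $\chi_k=0$. Consider the quadratic forms $Q_k(x,s)=\|B_kx-sb_k\|^2$ on $\mathbb R^{n+1}$. By (A1), homogeneity and continuity, $|Q_{k-1}-Q_k|\le O(\epsilon)Q_k$. Applying this bound and its polarized form to $(x,1)$ and $(v_{k-1},0)$ gives
$$\|\tilde e\|=(1+O(\epsilon))\|e\|,\quad\|\tilde u\|=(1+O(\epsilon))\|u\|,\quad\langle\tilde e,\tilde u\rangle=\langle e,u\rangle+O(\epsilon)\|e\|\|u\|.$$
Thus $t=1+O(\epsilon)$, and the second and third terms of (5) cancel up to $O(\epsilon)\|u\|$. Consequently,
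$$\langle u,z\rangle=\big(\tfrac12+O(\epsilon)\big)\|u\|^2\qquad\text{if }\chi_k=0. \tag{7}$$

In both cases, $\eta\|B_k\|^2\le\epsilon$ gives
$$\|v_k-v_{k-1}\|\le\sqrt{\epsilon\eta}\,\|z\|,\qquad\|v_{k-1}\|^2-\|v_k\|^2\ge2\eta\langle u,z\rangle-\epsilon\eta\|z\|^2.$$
Finally, $\sqrt{\eta(k-1)}\|\tilde u\|=y_{k-1}$. Since $\|B_kv_k-u\|\le\epsilon\|z\|$, we also have $\sqrt\eta\|u\|=y_k+O(\epsilon)(y_k+y_{k-1})$. Substituting these relations, together with (6) or (7), proves the lemma. ∎

**Charging the switches.** Let $\mu_k=\eta(k)/\sqrt{\inf_i\eta_i\,\sup_i\eta_i}$, so that $\mu_k\in[\rho^{-1/2},\rho^{1/2}]$. Then
$$2\sqrt{\mu_k/\mu_{k-1}}\;y_ky_{k-1}\le\mu_ky_k^2+y_{k-1}^2/\mu_{k-1}.$$
Define the storage function
$$U_k=\|v_k\|^2+(\chi_{k+1}C_q/\mu_k+K\epsilon)\,y_k^2.$$
It satisfies $\|v_k\|^2\le U_k\le(1+O(\epsilon))\|v_k\|^2$. Lemma 1 yields
$$U_{k-1}-U_k\ge(1-\pi_k-2K\epsilon)y_k^2,\qquad\pi_k=\chi_k(1+2D_q+C_q\mu_k)+\chi_{k+1}C_q/\mu_k. \tag{8}$$
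Within a run, $\mu_k$ is constant, $\chi_k$ can be nonzero only at the first step, and $\chi_{k+1}$ only at the last. The charges $\pi_k$ of a run therefore sum to at most $\tau^*$.

**One window.** Let $W=\{s,\dots,s'\}$, and regard $y$ as a vector indexed by $W$. Put
$$\hat y_k=\sqrt{\eta(k)}\,\|B_kv_s\|,\qquad\bar y_k=\hat y_{k_0},$$
where $k_0$ is the first step of $W$ at which agent $\sigma(k)$ is selected. By Lemma 1,
$$|y_k-\hat y_k|\le\sqrt\epsilon\,\|v_k-v_s\|\le O(\epsilon)\sum_{m\in W}y_m\le O(\epsilon\sqrt T)\|y\|.$$
By (A1), $\bar y_k=(1+O(\epsilon T))\hat y_k$. Hence $y$, $\hat y$ and $\bar y$ lie within $O(\epsilon T)\|y\|$ of one another.

The value $\bar y_k$ depends only on the agent. An agent with $K_i$ steps in $W$ has at most $K_i/\tau$ runs, so its total charge is at most $(1-\theta)K_i$. Thus
$$\sum_{k\in W}(1-\pi_k)\bar y_k^2\ge\theta\|\bar y\|^2.$$
Summing (8) and using $|1-\pi_k|\le\tau^*$, we obtain
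$$U_{s-1}-U_{s'}\ge(\theta-O(\epsilon T))\|\hat y\|^2.$$

By (A3), $\|\hat y\|^2\ge\lambda|W|\|v_s\|^2$. Lemma 1 and $y_k\le\sqrt\epsilon\|v_k\|$ also give $\|v_k\|=(1+O(\epsilon))\|v_{k-1}\|$. If $c$ is small, it follows that
$$U_{s'}\le e^{-\theta\lambda|W|/2}\,U_{s-1}.$$
Multiply over the windows completed by step $k$. Fewer than $T$ steps remain, and $\lambda\le\epsilon$ by (A2). For small $c$,
$$\|v_k\|^2\le e^{O(\epsilon T)}e^{-\theta\lambda k/2}\|v_0\|^2\le4e^{-\theta\lambda k/2}\|v_0\|^2.\qquad∎$$

## Appendix B. Proof of Theorem 2

### B.1 Averaged fields

If $\tau$ is irrational, increase it slightly to a rational number. In the constructions below, losses are indexed by agents.

A *cycle* is a cyclically ordered list of at least two agents with losses $F_j$ and rates $\eta\gamma_j$, where $\gamma_j\in[1,\rho]$. Different agents may have equal losses. Choose a positive integer $w$ such that $w\tau$ is an integer. One period passes through the list $w$ times and gives each agent runs of $\lfloor\tau\rfloor$ or $\lceil\tau\rceil$ steps, totalling $w\tau$. This signal has dwell time $\tau$. We take $\sigma(0)$ to be the last agent in the list.

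Write $\alpha(F,F')=P(F')/(P(F)+P(F'))$. As $\eta\to0$, the fusing variable tends to $\alpha(F_{j-1}(x),F_j(x))$ at the first step of a run of agent $j$, and to $\frac12$ at its other steps. Hence, uniformly on compact sets, the period map is
$$x\mapsto x-\eta wG(x)+o(\eta), \tag{9}$$
where
$$G=\sum_j\gamma_j\Big(\frac{\tau-1}2+\alpha(F_{j-1},F_j)\Big)\nabla F_j. \tag{10}$$

For scalar $C^2$ losses, write $F_j(0)=r_j^2/2$ with $r_j>0$, and $F_j'(0)=r_j\xi_j$. Put $a_j=\alpha(F_{j-1}(0),F_j(0))$. Let $q_j>0$ be the value of $-\,d\ln P(r^2/2)/d\ln r$ at $r_j$. The derivative of $\ln P(F_j(x))$ at $0$ is $-q_j\xi_j/r_j$, so
$$G'(0)=\sum_j\gamma_j\Big[\Big(\frac{\tau-1}2+a_j\Big)F_j''(0)-a_j(1-a_j)\Big(q_j\xi_j^2-q_{j-1}\frac{r_j}{r_{j-1}}\xi_j\xi_{j-1}\Big)\Big]. \tag{11}$$

**Lemma 2 (Two traps).** *If a scalar cycle of positive strongly convex losses has an odd field $G$ with $G'(0)<0$, then SOLA is not contracting for any sufficiently small $\eta$.*

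*Proof.* For large $x$, all $F_j'(x)$ are positive. Choose $0<x_1<x_2$ with $G(x_1)<0<G(x_2)$. By (9), the period map moves points of $[x_1,x_2]$ by $O(\eta)$, and moves them inward near the endpoints. This interval is therefore invariant, and so is $[-x_2,-x_1]$. ∎

### B.2 A cycle with negative slope

**Lemma 3.** *If $\tau<\tau^*(q,\rho)$, some scalar cycle of positive least-squares losses has $G'(0)<0$.*

*Proof.* Use agents $j=0,\dots,N$ with
$$F_j(x)=\tfrac12(r_j+\xi_jx)^2,\qquad\xi_0=0,\qquad\xi_j=(-1)^j/\sqrt{\gamma_j}\quad(j\ge1).$$
Adding a small multiple of $x^2$ at the end makes these losses positive and preserves $G'(0)<0$. Formula (11) becomes
$$G'(0)=\sum_{j=1}^N\Big(\frac{\tau-1}2+a_j-a_j(1-a_j)q_j\Big)-\sum_{j=2}^N\sqrt{\frac{\gamma_j}{\gamma_{j-1}}}\,a_j(1-a_j)\,q_{j-1}\frac{r_j}{r_{j-1}}. \tag{12}$$
If $P(\infty)>0$, take $N=2$, $r_0=r_1=1$ and $r_2\to\infty$. Then $a_2(1-a_2)$ stays bounded away from zero, and (12) tends to $-\infty$.

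Otherwise, normalize $P(\frac12)=1$ and define $g$ on $[0,\infty)$ by $P(e^{2g(s)}/2)=e^{-s}$. Then $g'>0$ and $\liminf_{s\to\infty}g(s)/s=1/q$. Fix $d>0$. For $s\in[0,d]$, choose $r_j=e^{g(s+jd)}$. This gives
$$a_j=a:=\frac1{1+e^d}\quad(j\ge1),\qquad q_j=\frac1{g'(s+jd)}.$$

Let $\gamma_j$ alternate between $1$ and $\rho$. Average (12) over the two alternating patterns and over $s\in[0,d]$, and discard the negative term containing $q_N$. With $\omega=(\sqrt\rho+1/\sqrt\rho)/2$, the average is at most
$$N\Big(\frac{\tau-1}2+a\Big)-(N-1)\,a(1-a)\,\Big\langle\frac{1+\omega e^{g(s+d)-g(s)}}{g'(s)}\Big\rangle, \tag{13}$$
where $\langle\cdot\rangle$ denotes the mean over $s\in[d,Nd]$.

Put $m_N=\langle g'\rangle=(g(Nd)-g(d))/((N-1)d)$. Since $g$ is increasing, $\liminf_Nm_N=1/q$ and
$$\langle g(s+d)-g(s)\rangle\ge\frac{g(Nd)-g(2d)}{N-1}=dm_N-O(1/N).$$
For continuous $\phi$, two applications of Jensen's inequality give
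$$\langle e^\phi/g'\rangle\ge\exp\big(\langle\phi\rangle-\langle\ln g'\rangle\big)\ge e^{\langle\phi\rangle}/m_N.$$
The mean in (13) is therefore at least $(1+\omega e^{dm_N-O(1/N)})/m_N$.

Pass to a subsequence with $m_N\to1/q$. If $q\in\{0,\infty\}$, this lower bound tends to infinity, and (13) becomes negative. Otherwise it tends to $q(1+\omega t)$, where $t=e^{d/q}$ and $a=1/(1+t^q)$. Then (13) becomes negative provided that
$$\tau<1+2\big[qa(1-a)(1+\omega t)-a\big].$$
Every $t>1$ is available by choice of $d$. For $q\ge1$, the supremum of the right side is $\tau^*$, by the equality case of (4). For $q<1$, the right side tends to infinity with $t$.

Thus the average can be made negative, and one of the averaged cycles has $G'(0)<0$. ∎

### B.3 From negative slope to every vector field

Let $\mathcal K_n$ be the closure, under uniform convergence on compact sets, of the positive multiples of fields (10) of cycles of positive least-squares losses on $\mathbb R^n$. We show that $\mathcal K_n$ contains every continuous field.

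**Step 1: closure properties.** Concatenate $m$ copies of one cycle and $m'$ copies of another, using new agents for each copy. The resulting field differs from $mG_1+m'G_2$ only through two switches, by a term independent of $m$ and $m'$. Hence $\mathcal K_n$ is a convex cone.

Replacing each loss $F_j(x)$ by $F_j(Ax+b)$ replaces $G(x)$ by $A^\top G(Ax+b)$. In particular,
$$H\in\mathcal K_1\ \Longrightarrow\ H(u^\top x+b)\,u\in\mathcal K_n\qquad(u\in\mathbb R^n,\ b\in\mathbb R). \tag{14}$$

**Step 2: removing the dwell time.** Two agents with loss $1+x^2$ show that $x\in\mathcal K_1$. By (14), $(\varepsilon u^\top x+1)u\in\mathcal K_n$ for $\varepsilon>0$. Letting $\varepsilon\to0$ gives all constant fields. For the field $G$ of Lemma 3,
$$\varepsilon^{-1}\big(G(\varepsilon u^\top x)-G(0)\big)u\ \longrightarrow\ G'(0)\,uu^\top x.$$
Hence $-uu^\top x\in\mathcal K_n$. It follows that $\mathcal K_1$ contains all affine functions, and that $-\nabla F\in\mathcal K_n$ for every least-squares loss $F$. We can therefore cancel the terms containing $\tau$ in (10). For every cycle,
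$$\sum_j\alpha(F_{j-1},F_j)\nabla F_j\in\mathcal K_n. \tag{15}$$

**Step 3: reversing one nonlinear field.** Applying (15) to the cycle $(1,\,1+s^2)$ shows that
$$H(s)=2s\,\alpha(1,1+s^2)$$
lies in $\mathcal K_1$. We claim that $-H\in\mathcal K_1$.

All translates of $H$ lie in $\mathcal K_1$. So does $H*\phi$ for every continuous, compactly supported $\phi\ge0$. Choose such a $\phi$ that is smooth and equals $1$ on $[-1,1]$, and put $\phi_R=\phi(\cdot/R)$. We have $|H(s)|\le2|s|$, and $H(s)/s$ has a limit $\beta$ as $|s|\to\infty$. By dominated convergence, as $R\to\infty$,
$$(H*\phi_R)''(s)=\int\frac{H(s-Rb)}R\,\phi''(b)\,db\ \longrightarrow\ -\beta\int b\,\phi''(b)\,db=0,$$
uniformly on compact sets. Thus $H*\phi_R$ equals an affine function, depending on $R$, plus $o(1)$.

Let $\psi\ge0$ be a mollifier supported in $[-1,1]$. For $R\ge1$, the function $H*(\|\psi\|_\infty\phi_R-\psi)$ lies in $\mathcal K_1$. Subtracting the affine part and letting $R\to\infty$ gives $-H*\psi\in\mathcal K_1$. Shrinking the support of $\psi$ proves the claim.

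**Step 4: density.** For $u,z\in\mathbb R^n$ and $b\in\mathbb R$, apply (15) to the cycle
$$F_1=1+(u^\top x+b)^2,\qquad F_2=\tfrac12+\tfrac12(1+\varepsilon z^\top x)^2,\qquad F_3=1.$$
The first term of (15) is $H(u^\top x+b)u$, which Step 3 and (14) allow us to cancel. The third term vanishes. Hence $\alpha(F_1,F_2)\nabla F_2\in\mathcal K_n$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives
$$\zeta(u^\top x+b)\,z\in\mathcal K_n,\qquad\zeta(s)=\frac{P(1)}{P(1)+P(1+s^2)}.$$

Leshno et al. [16] prove that, if a continuous function $\zeta$ is not a polynomial, the linear span of the functions $\zeta(u^\top x+b)$ is dense in $C(\mathbb R^n)$ under uniform convergence on compact sets. Our $\zeta$ is bounded and nonconstant, so it is not a polynomial. Since $z$ is arbitrary, $\mathcal K_n$ contains every continuous field.

Finally, choose a cycle and $c_1>0$ with $\|c_1G+f\|<\delta/2$ on $X$. Adding a small multiple of $\|x\|^2$ to each loss makes the losses strongly convex and preserves this inequality. Taking $\eta=c_1h/w$ in (9) proves the theorem. ∎

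## Appendix C. Proof of Theorem 3

**(a)** Put $\epsilon=\eta L$. Implied constants depend only on $q$. Let $F$ and $\tilde F$ be the current and previous losses, and set
$$F^+(x)=F(x-\eta\nabla F(x)),\qquad t=\sqrt{F^+/\tilde F},\qquad a=\frac1{1+t^q}.$$
The Jacobian of one step is
$$J=I-\eta a\nabla^2F+\eta qa(1-a)\,\nabla F\,(\nabla\ln t)^\top.$$
Every positive $L$-smooth function satisfies $\|\nabla F\|^2\le2LF$. Hence $F^+=(1+O(\epsilon))F$, and smoothness gives $\nabla F^+=\nabla F+O(\epsilon)\|\nabla F\|$. Since $\nabla\ln t=\nabla F^+/(2F^+)-\nabla\tilde F/(2\tilde F)$,
$$\|\nabla F\|\,\|\nabla\ln t\|\le(1+O(\epsilon))\,L(1+t).$$
By (3) and (4), a switch has $\|J\|\le1+\eta\ell(\tau_c-1)/2+O(\epsilon^2)$.

Without a switch, $\tilde F=F$. Then $a=\frac12+O(\epsilon)$ and $\|\nabla F\|\|\nabla\ln t\|=O(\epsilon L)$, so $\|J\|\le1-\eta\ell/2+O(\epsilon^2)$.

After $k$ steps with $N\le N_0+k/\tau$ switches, the product of these bounds is at most
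$$\exp\Big(-\frac{\eta\ell}2\big[(1-\tau_c/\tau)k-N_0\tau_c\big]+O(\eta^2L^2k)\Big).$$
This decays exponentially in $k$ when $\eta$ is small.

**(b)** We may take $\tau$ rational. By (3), there are $t>0$ and $L'\in(0,L)$ such that, with $a=1/(1+t^q)$,
$$\Delta:=\ell\Big(\frac{\tau-1}2+a\Big)-L'qa(1-a)(1+t)<0.$$
Choose a $C^2$ function $\varphi$ with
$$\varphi(0)=\tfrac12,\qquad\varphi'(0)=\sqrt{L'},\qquad\varphi''(0)=\ell,\qquad\ell\le\varphi''\le L,$$
and with $\varphi''=L$ outside $[-\delta,\delta]$. Then
$$\varphi(x)\ge\tfrac12-(\sqrt{L'}+L\delta)|x|+\tfrac L2x^2,$$
which is positive everywhere when $\delta$ is small.

For odd $N$, consider the cycle of $2N$ agents with equal rates and losses
$$F_j(x)=r_j^2\,\varphi\big((-1)^jx/r_j\big),\qquad r_j=t^{\,j\bmod N},\qquad0\le j<2N.$$
These losses satisfy $\ell\le F_j''\le L$. Since $F_{j+N}(x)=F_j(-x)$, the field $G$ is odd. In (11) we have $\xi_j=(-1)^j\sqrt{L'}$. Each $j\notin\{0,N\}$ contributes $\Delta$, and each of the other two indices contributes at most $\ell(\tau+1)/2$. Thus $G'(0)<0$ for large $N$, and Lemma 2 applies. ∎

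## References

1. D. Gadginmath, S. Tripathi and F. Pasqualetti. Fusing multiple algorithms for heterogeneous online learning. arXiv:2312.05432, 2023.
2. W. Lohmiller and J.-J. E. Slotine. On contraction analysis for non-linear systems. *Automatica*, 1998.
3. J. P. Hespanha and A. S. Morse. Stability of switched systems with average dwell-time. *IEEE CDC*, 1999.
4. X. Zhao, L. Zhang, P. Shi and M. Liu. Stability and stabilization of switched linear systems with mode-dependent average dwell time. *IEEE Trans. Automatic Control*, 2012.
5. W. Lu and M. di Bernardo. Contraction and incremental stability of switched Carathéodory systems using multiple norms. arXiv:1502.06098, 2015.
6. H. Yin, B. Jayawardhana and S. Trenn. On contraction analysis of switched systems with mixed contracting-noncontracting modes via mode-dependent average dwell time. *IEEE Trans. Automatic Control*, 2023.
7. Using seminorms to analyze contraction of switched systems with only non-contracting modes. arXiv:2512.16338, 2025.
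8. M. Kundroo, T. Singh and T. Kim. FedLBW: A loss-based weighting strategy for federated learning on non-IID data in wireless networks. arXiv:2608.07007, 2026.
9. T. Boudou, B. Le Bars, N. Gupta and A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.
10. Z. Charles and K. Rush. Iterated vector fields and conservatism, with applications to federated learning. arXiv:2109.03973, 2021.
11. A. Letcher. On the impossibility of global convergence in multi-loss optimization. arXiv:2005.12649, 2020.
12. J. C. Willems. Dissipative dynamical systems, part I: General theory. *Arch. Rational Mech. Anal.*, 1972.
13. B. D. O. Anderson and C. R. Johnson. Exponential convergence of adaptive identification and control algorithms. *Automatica*, 1982.
14. V. Jurdjevic and I. Kupka. Control systems subordinated to a group action: Accessibility. *J. Differential Equations*, 1981.
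15. Q. Li, T. Lin and Z. Shen. Deep learning via dynamical systems: An approximation perspective. *J. Eur. Math. Soc.*, 2023.
16. M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
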